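\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,total={17cm,23.5cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,dsfont,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\mf}{\mathbf}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eb}{\overline{\varepsilon}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\title{Exact Leader Estimation without Network Information:\\
Distributed Differentiation on All Leader-Rooted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In exact distributed differentiation, agents that transmit one scalar each recover in finite time the first $m$ derivatives of a leader's signal. They know a bound on its $(m+1)$-th derivative, but not which neighbor is the leader. Earlier protocols are tuned with global information about the graph. We show that this information is unnecessary. For every $m\geq1$ and continuous-time communication, we give two protocols whose gains, transient bound and settling-time bound are the same on all weighted directed graphs rooted at the leader, of any size. The first is time-invariant and allows time-varying graphs that are rooted at every instant, but its switching amplitude grows with the transmitted signal. The second has a constant switching amplitude, and needs a fixed graph and a common clock. When the gains account for a known bound on the noise in the leader's measurements, both attain the accuracy order of Levant's differentiator with network-independent constants. A sampled-data version of the second protocol requires each agent to know only its own in-degree, although its accuracy constants depend on the graph. We also prove that, for $m\geq2$, no choice of gains makes the protocol of Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich converge on all weighted leader-rooted graphs.
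\end{abstract}

\section{Introduction}

A distributed differentiator lets every member of a team reconstruct a leader's signal and its derivatives from exchanges with its neighbors, although only some members hear the leader. Once the estimates are exact, formation control and leader tracking reduce to local tracking problems. In practice the team may grow, and its links may be unknown when the agents are programmed. It is therefore useful to have one set of gains, and one performance guarantee, for every network.

The results closest to ours are collected in Table~\ref{tab:methods}. For a signal with a bounded first derivative, the sliding-mode estimator of Cao, Ren and Meng \cite{cao2010} converges in finite time on directed graphs under a gain condition that does not involve the graph. Cascaded estimators handle leaders of higher order \cite{cao2010,zuo2018}. However, the agents must then exchange several variables, and the leader must supply its own derivatives.

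Scalar communication has been achieved by feeding the local disagreement into the robust exact differentiator (RED) of Levant \cite{levant2003}. Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich \cite[Theorem~1]{aldana2025} show that each fixed, connected, undirected graph admits gains for which this protocol is finite-time stable. Chen et al.\ treat strongly connected directed graphs, for one derivative in \cite{chen2024a} and for any number in \cite{chen2024b}. More recently, Aldana-L\'opez \cite{aldana2026} developed a Lyapunov framework with a numerical gain-selection procedure for every order. In all of these results the graph is given first, and the gains are chosen for it.

Dependence on the graph is a familiar obstacle in high-order consensus. Linear protocols with fixed gains can lose stability as the network grows \cite{tegling2023}. The usual remedies are the exchange of additional protocol states \cite{nojavanzadeh2020} and adaptive coupling gains \cite{li2015,lv2020}. These works address asymptotic consensus rather than exact differentiation.

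We keep the leader model and the scalar communication of \cite{aldana2025}, and change the protocol. The network is used only to relay the leader's signal exactly, and each agent differentiates its own copy. The difficulty is that the speed of this signal is unknown and may be unbounded, so the estimator of \cite{cao2010} does not apply. Our contributions are as follows:
\begin{itemize}
\item For every order we give two continuous-time relays with explicit gains. Combined with any convergent scalar RED, each is finite-time stable uniformly over all weighted leader-rooted directed graphs.
\item The first relay needs no clock, allows the graph to vary while it remains rooted, and reproduces the leader's signal by a prescribed time. Its switching amplitude depends on the state. The second has a constant amplitude, and assumes a fixed graph and a common clock.
\item For noise of known bound in the leader's measurements, the accuracy constants do not depend on the network. For synchronous sampled data on a fixed graph, the accuracy order of \cite{aldana2025} is obtained with local tuning.
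\item For $m\geq2$, the protocol of \cite{aldana2025} cannot be tuned for all weighted graphs at once.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\textbf{Observer}&\textbf{Derivatives}&\textbf{Graph}&\textbf{Tuning uses graph}&\textbf{Other requirement}\\\hline
\cite{cao2010}&$m=0$&rooted, switching&no&bounded $\dot u$\\
\cite{chen2024a}&$m=1$&strongly connected, fixed&yes&\\
\cite{chen2024b}&any $m$&strongly connected, fixed&yes&\\
\cite{aldana2025,aldana2026}&any $m$&undirected, fixed&yes&\\
Theorem~\ref{th:main}(a)&any $m$&rooted, time-varying&no&state-dependent amplitude\\
Theorem~\ref{th:main}(b)&any $m$&rooted, fixed&no&common clock
\end{tabular}
\caption{Exact leader estimators that transmit one scalar per agent.}
\label{tab:methods}
\end{table}

Section~\ref{sec:main} presents the protocols, the main theorem and its proof. Section~\ref{sec:perf} treats noise, sampling and the limitation of the earlier protocol. Section~\ref{sec:example} works out a design, and Section~\ref{sec:concl} concludes.

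\textbf{Notation:} Vectors and matrices are boldface, $\mathds{1}$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. We write $a^+=\max\{a,0\}$, $\sgn{a}{\beta}=|a|^\beta\sign(a)$ for $\beta>0$, and $\sgn{a}{0}=\sign(a)$. For real $\theta$, $\binom{\theta}{\nu}=\theta(\theta-1)\cdots(\theta-\nu+1)/\nu!$. A \emph{maximizer} of $\mf v$ is an index $i$ with $v_i=\max_jv_j$.

A network consists of $\N\geq1$ followers and weights $a_{ij},b_i\geq0$, with $a_{ii}=0$. Follower $i$ hears follower $j$ if $a_{ij}>0$, and hears the leader if $b_i>0$. The matrix $\mf H$ is defined by $[\mf H\mf v]_i=\sum_ja_{ij}(v_i-v_j)+b_iv_i$.

\section{Main result}\label{sec:main}

\subsection{Problem Statement: Network-independent leader-observer proposal}

Fix $m\geq1$ and $L>0$, and put $n=m+1$. The leader's signal $u$ is any function whose $m$-th derivative is Lipschitz with constant $L$. Follower $i$ transmits a scalar $w_i$, and all that it uses from the network is
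\begin{equation}\label{eq:y}
y_i=\sum_ja_{ij}(w_i-w_j)+b_i(w_i-u).
\end{equation}
The leader enters this sum like any other neighbor.

\begin{assumption}\label{as:graph}
The network is leader-rooted: every follower can be reached from the leader along a directed path. If the weights vary in time, they are measurable and this holds at every instant.
\end{assumption}

Each follower obtains its estimates $x_{i,\mu}$ of $u^{(\mu)}$ from a RED driven by its own signal:
\begin{equation}\label{eq:red}
\dot x_{i,\mu}=x_{i,\mu+1}-k_\mu L^{\frac{\mu+1}{n}}\sgn{x_{i,0}-w_i}{\frac{m-\mu}{n}},\qquad\mu=0,\dots,m,\qquad x_{i,m+1}:=0.
\end{equation}
Throughout, solutions are those of the differential inclusion obtained by setting $\sign(0)=[-1,1]$. They exist locally and include all Filippov solutions \cite{filippov}.

\begin{assumption}\label{as:red}
The gains $k_0,\dots,k_m>0$ are those of a convergent scalar RED. That is, for $\epsilon=0$ the origin of
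\begin{equation}\label{eq:rederror}
\dot z_\mu=z_{\mu+1}-k_\mu\sgn{z_0-\epsilon}{\frac{m-\mu}{n}}\quad(0\leq\mu<m),\qquad
\dot z_m\in-k_m\sign(z_0-\epsilon)+[-1,1]
\end{equation}
is globally finite-time stable.
\end{assumption}
Such gains exist for every $m$ \cite{levant2003,cruz2019} and involve no network. It remains to generate $w_i$. Both relays below have a free design parameter $T>0$.

\paragraph{Autonomous relay.} With $\tau=T/(4n)$ and any $r_i(0)\geq0$, let
\begin{equation}\label{eq:A}
\dot w_i=-M_i\sign(y_i),\qquad M_i=\kappa(1+w_i^2+r_i)+|x_{i,1}|,\qquad\tau\dot r_i=|w_i|-r_i.
\end{equation}
The quadratic term catches up with the leader during a period in which $u$ has a moderate relative rate of change. The filter state $r_i$ then provides a bound on $|\dot u|$. Superlinear terms are a standard route to fixed-time convergence \cite{polyakov2012}, and gains generated by filters appear in the centralized differentiator of \cite{oliveira2017}.

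\paragraph{Periodic relay.} Put $h=T/n$. For $k\geq0$, \emph{frame} $k$ is the interval $[(k-1)T,kT]$. Its \emph{nodes} are $t_{k,\mu}=kT-(m-\mu)h$, $\mu=0,\dots,m$, and \emph{slot} $(k,\mu)$ is $[t_{k,\mu}-h,t_{k,\mu}]$. For a signal $f$ define
\begin{equation}\label{eq:D}
D^k_\mu f=\sum_{l=0}^{\mu}(-1)^{\mu-l}\binom{\mu}{l}f(t_{k,l})\quad(k\geq0),\qquad
\bar D^k_\mu f=\sum_{\nu=\mu}^m\binom{n}{\nu-\mu}D^{k-1}_\nu f\quad(k\geq1).
\end{equation}
These are the forward differences of $f$ in frame $k$ and their predictions from frame $k-1$. On slot $(k,\mu)$, $k\geq1$, put $\theta=(t-t_{k,0})/h$ and
\begin{equation}\label{eq:PS}
\Pp f(t)=\sum_{\nu=0}^{\mu-1}\binom{\theta}{\nu}D^k_\nu f+\sum_{\nu=\mu}^m\binom{\theta}{\nu}\bar D^k_\nu f,\qquad
\Ss f(t)=f(t)-\Pp f(t)+\bar D^k_\mu f.
\end{equation}
At the endpoints of a slot we use the formula of the slot under discussion. Both operators are linear, and the polynomial $\Pp f$ is known when the slot begins.

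During frame $0$, that is, on $[-T,0]$, the followers transmit arbitrary signals and record $w_i$ and $y_i$ at the nodes. For $t\geq0$, $w_i$ is continuous and on each slot obeys
\begin{equation}\label{eq:B}
\dot w_i=\frac{d}{dt}\Pp w_i-K\sign(\Ss y_i).
\end{equation}
Each follower stores the $2n$ coefficients of $\Pp w_i$ and $\Pp y_i$. Slot $(k,\mu)$ corrects only the $\mu$-th difference of $w_i$, so one channel serves $n$ first-order consensus problems in turn. Treating a period of scalar samples as a vector is the lifting idea of periodic control \cite{khargonekar1985}.

\subsection{Main Theorem}

Let $\mf e=\mf w-\mathds{1}u$, so that $\mf y=\mf H\mf e$, and define the total error
\[
E(t)=\max\Big\{\|\mf e(t)\|,\ \max_{i,\mu}|x_{i,\mu}(t)-u^{(\mu)}(t)|\Big\}.
\]
For the autonomous relay, the initial error is $E_0=E(0)$. For the periodic relay it also includes the recorded samples: $E_0=\max\{E(0),\|\mf e(-h)\|,\dots,\|\mf e(-mh)\|\}$.

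\begin{definition}\label{def:uniform}
An observer is \emph{uniformly finite-time stable} on a class of networks if there are nondecreasing functions $\alpha,\Theta:[0,\infty)\to[0,\infty)$, with $\alpha(s)\to0$ as $s\to0$, that have the following property. For every network in the class, every leader's signal and every initial condition, all solutions extend to $[0,\infty)$ and satisfy
\[
E(t)\leq\alpha(E_0)\quad\text{for }t\geq0,\qquad E(t)=0\quad\text{for }t\geq\Theta(E_0).
\]
\end{definition}

\begin{theorem}\label{th:main}
Let $m\geq1$ and $L,T>0$, and let Assumption~\ref{as:red} hold.
\begin{itemize}
\item[(a)] If $\kappa\geq25m^4(1/\tau+LT^m)$, then the observer \eqref{eq:red}, \eqref{eq:A} is uniformly finite-time stable on the class of all fixed or time-varying networks that satisfy Assumption~\ref{as:graph}. Moreover, $w_i(t)=u(t)$ for all $i$ and all $t\geq T$.
\item[(b)] If $K>L(2T)^m$, then the observer \eqref{eq:red}, \eqref{eq:B}, run on a common clock, is uniformly finite-time stable on the class of all fixed networks that satisfy Assumption~\ref{as:graph}.
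\end{itemize}
\end{theorem}

Both classes contain every network covered by \cite{aldana2025,chen2024b}, with no restriction on $\N$ or on the size of the weights. Part (a) uses no information beyond that available in \cite{aldana2025}. Part (b) retains a useful feature of that protocol: its error dynamics are unchanged when a polynomial of degree at most $m$ is added to $u$.

\subsection{Proof of the main result}

To prepare for Section~\ref{sec:noise}, we allow follower $i$ to read $u+\varepsilon_i$ in place of $u$, with $\varepsilon_i$ measurable. Then
\begin{equation}\label{eq:noise}
y_i=[\mf H\mf e]_i-b_i\varepsilon_i,\qquad|\varepsilon_i(t)|\leq\eb\quad\text{for all }t.
\end{equation}
Theorem~\ref{th:main} concerns $\eb=0$. Both observers are invariant under a simultaneous change of sign of $u,\varepsilon_i,w_i,x_{i,\mu}$. Hence each upper bound on $\max_ie_i$ below has a matching lower bound on $\min_ie_i$.

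The graph enters only through the next two lemmas, which are a form of the maximum argument used for first-order sliding-mode estimators \cite{cao2010}.

\begin{lemma}\label{le:graph}
Let Assumption~\ref{as:graph} hold. If $\max_jv_j>c\geq0$, then some maximizer $i$ of $\mf v$ satisfies $[\mf H\mf v]_i>b_ic$.
\end{lemma}
\begin{proof}
Choose a maximizer $i$ at the least distance from the leader. All terms of
$[\mf H\mf v]_i-b_ic=\sum_ja_{ij}(v_i-v_j)+b_i(v_i-c)$
are nonnegative. If $b_i>0$, the last one is positive. Otherwise, the predecessor $j$ of $i$ on a shortest path from the leader is a follower that is not a maximizer, and $a_{ij}(v_i-v_j)>0$.
\end{proof}

\begin{lemma}\label{le:max}
Let $\mf v$ be absolutely continuous on $[t_0,t_1]$, let $V=(\max_iv_i)^+$, and let $\gamma\in\mathbb R$. Suppose that at almost every $t$ with $V(t)>0$, some maximizer $i$ of $\mf v(t)$ satisfies $\dot v_i(t)\leq-\gamma$. Then $V(t)\leq(V(t_0)-\gamma(t-t_0))^+$ on $[t_0,t_1]$.
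\end{lemma}
\begin{proof}
The function $V$ is absolutely continuous. Take an interior time at which $V>0$ and both $V$ and $\mf v$ are differentiable. For every maximizer $i$, the nonnegative function $V-v_i$ vanishes at that time, so $\dot V=\dot v_i$. Thus $\dot V\leq-\gamma$ almost everywhere on $\{V>0\}$. Also $\dot V=0$ almost everywhere on $\{V=0\}$, and the bound follows by integration.
\end{proof}

For the local differentiators, put $\rho_i=\max_\mu(|x_{i,\mu}-u^{(\mu)}|/L)^{1/(n-\mu)}$. Lemma~\ref{le:red} in Appendix~\ref{sec:aux} gives a constant $C$, depending only on $m$ and $k_0,\dots,k_m$, such that
\begin{equation}\label{eq:iss}
\rho_i(t)\leq\max\Big\{C\rho_i(t_0)-\frac{t-t_0}{C},\ C\Big(\sup_{[t_0,t]}|e_i|/L\Big)^{1/n}\Big\},\qquad t\geq t_0.
\end{equation}
It is therefore enough to establish the two bounds of Definition~\ref{def:uniform} for $\|\mf e(t)\|$ in place of $E(t)$. Indeed, \eqref{eq:iss} with $t_0=0$ then bounds every $\rho_i$ by a network-independent nondecreasing function $\bar\rho(E_0)$ that tends to zero with $E_0$. A second application shows that $\rho_i$ vanishes at most $C^2\bar\rho(E_0)$ time units after $\mf e$ has settled at zero.

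\subsubsection{Proof of Theorem~\ref{th:main} for the autonomous relay}

\begin{lemma}\label{le:A}
Let Assumptions~\ref{as:graph} and~\ref{as:red} and \eqref{eq:noise} hold, and let
\begin{equation}\label{eq:kappa}
\kappa\geq25m^4\big((1+\eb)/\tau+LT^m\big).
\end{equation}
Then all solutions of \eqref{eq:red}, \eqref{eq:A} extend to $[0,\infty)$, and $\|\mf e(t)\|\leq\eb$ for $t\geq T$.
\end{lemma}
\begin{proof}
Note that $r_i$ stays nonnegative. By Lemma~\ref{le:graph} and \eqref{eq:noise}, at almost every time,
\begin{equation}\label{eq:driver}
\max_je_j>\eb\quad\Longrightarrow\quad\dot w_i=-M_i\ \text{ for some maximizer $i$ of $\mf w$}.
\end{equation}
On a bounded time interval, choose $B\geq\sup|u|+\eb$. Lemma~\ref{le:max} with $\mf v=\mf w-B\mathds{1}$ and $\gamma=0$, together with symmetry, bounds $\mf w$. Then $r_i$ is bounded, and so is $x_{i,\mu}$ by \eqref{eq:iss}. This excludes finite escape times.

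\emph{Step 1: capture.} Let $P$ be the Taylor polynomial of order $m$ of $u$ at $0$. Divide $[0,T]$ into $n$ intervals of length $4\tau$. If $P\not\equiv0$, it has at most $m$ complex roots $\zeta_l$, so the interior of one of these intervals contains none of their real parts. Let $t_1$ be its midpoint and $J=[t_1-\tau,t_1+\tau]$. Every root is at distance at least $\tau$ from $J$. Since $\dot P/P=\sum_l(t-\zeta_l)^{-1}$, we get $|\dot P|\leq(m/\tau)|P|$ on $J$. If $P\equiv0$, this inequality holds for any choice of interval.

Put $\bar u=u+\eb$. On $[0,T]$ we have $|u-P|\leq LT^n/n!$ and $|\dot u-\dot P|\leq LT^m/m!$. Hence, on $J$,
\[
|\dot u|\leq\frac m\tau(|\bar u|+\eb)+\frac{4m+1}{m!}LT^m,\qquad
\Big|\frac{d}{dt}\arctan\bar u\Big|\leq\frac m\tau\Big(\frac12+\eb\Big)+5LT^m\leq\kappa-\frac\pi\tau.
\]
Let $v_i=\arctan w_i-\arctan\bar u<\pi$. The vectors $\mf v$ and $\mf w$ have the same maximizers, and $v_i>0$ exactly when $e_i>\eb$. Since $M_i\geq\kappa(1+w_i^2)$, the index in \eqref{eq:driver} satisfies $\dot v_i\leq-\pi/\tau$ on $J$. Lemma~\ref{le:max} gives $\max_iv_i\leq0$ on $[t_1,t_1+\tau]$. The same $J$ serves for $-u$, so $\|\mf e\|\leq\eb$ on $[t_1,t_1+\tau]$.

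\emph{Step 2: retention.} Let $t_2\geq t_1+\tau$ be the supremum of the times $t$ such that $\|\mf e\|\leq\eb$ on $[t_1,t]$, and suppose that $t_2<\infty$. The filter in \eqref{eq:A} and $\exp(-1)>1/3$ give, for every $i$,
\[
\int_{t_2-\tau}^{t_2}|u|\leq\int_{t_2-\tau}^{t_2}|w_i|+\tau\eb\leq\tau\big(3r_i(t_2)+\eb\big).
\]
By Lemma~\ref{le:landau} in Appendix~\ref{sec:aux} and \eqref{eq:kappa},
\[
|\dot u(t_2)|\leq8m^4\Big(\frac{3r_i(t_2)+\eb}{\tau}+L\tau^m\Big)<\kappa\big(1+r_i(t_2)\big)\leq M_i(t_2).
\]
By continuity, $|\dot u|<M_i$ for all $i$ on some interval $[t_2,t_3]$ with $t_3>t_2$. There, the index in \eqref{eq:driver} satisfies $\dot e_i\leq0$. Lemma~\ref{le:max} with $\mf v=\mf e-\eb\mathds{1}$, and symmetry, give $\|\mf e\|\leq\eb$ on $[t_2,t_3]$. This contradicts the definition of $t_2$. Thus $t_2=\infty$, and the claim follows because $t_1\leq T$.
\end{proof}

Now let $\eb=0$. Lemma~\ref{le:A} gives $\mf e(t)=\mf0$ for $t\geq T$, and it remains to bound $\mf e$ on $[0,T]$. Put $Y(t)=\max\{E_0,\sup_{[0,t]}\|\mf e\|\}$. By \eqref{eq:iss}, on $[0,t]$ we have
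\[
|x_{i,1}-\dot u|\leq\beta(E_0)+cY(t)^{m/n},\qquad\beta(s)=LC^m\max_\mu(s/L)^{\frac{m}{n-\mu}},\quad c=C^mL^{1/n}.
\]
The index in \eqref{eq:driver} satisfies $\dot e_i=-M_i-\dot u\leq|x_{i,1}-\dot u|-\kappa$. Lemma~\ref{le:max} and symmetry therefore yield
\begin{equation}\label{eq:Y}
Y(t)\leq E_0+T\big(\beta(E_0)+cY(t)^{m/n}-\kappa\big)^+,\qquad0\leq t\leq T.
\end{equation}
Since $m/n<1$, this bounds $Y(T)$ by a nondecreasing function of $E_0$ that depends neither on the network nor on $u$. Suppose moreover that $E_0$ is so small that $\beta(E_0)+cE_0^{m/n}<\kappa$. Then no value slightly larger than $E_0$ satisfies \eqref{eq:Y}. As $Y$ is continuous and $Y(0)=E_0$, it follows that $Y(T)=E_0$. This proves part (a). \qed

\subsubsection{Proof of Theorem~\ref{th:main} for the periodic relay}

We first show that $\Ss f$ moves from a predicted difference to the true one, and that it does so at a bounded speed when $f$ is the leader's signal.

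\begin{lemma}\label{le:S}
On each slot $(k,\mu)$ with $k\geq1$:
\begin{enumerate}
\item[(i)] $\Ss f$ equals $\bar D^k_\mu f$ at the left endpoint and $D^k_\mu f$ at the right endpoint;
\item[(ii)] $|\frac{d}{dt}\Ss u|\leq L(2T)^m$;
\item[(iii)] $|\Ss f|\leq\Lambda\sup|f|$, where $\Lambda\geq1$ depends only on $m$ and the supremum is over frames $k-1$ and $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Newton's formula and Vandermonde's identity, the polynomial that interpolates $f$ at the $n$ nodes of frame $k-1$ is
\[
Q=\sum_{\nu=0}^m\binom{\theta+n}{\nu}D^{k-1}_\nu f=\sum_{\nu=0}^m\binom{\theta}{\nu}\bar D^k_\nu f.
\]
Regard the polynomial $\Pp f$ of slot $(k,\mu)$ as defined for all $t$. It equals $Q$ if $\mu=0$. If $\mu\geq1$, then $\Pp f-Q$ has degree less than $\mu$, and $\Pp f$ interpolates $f$ at $t_{k,0},\dots,t_{k,\mu-1}$, because $\binom l\nu=0$ for integers $0\leq l<\nu$. In both cases $\Pp f=f$ at the left endpoint. At the right endpoint $\theta=\mu$, and $f(t_{k,\mu})=\sum_{\nu\leq\mu}\binom\mu\nu D^k_\nu f$ gives $f-\Pp f=D^k_\mu f-\bar D^k_\mu f$. This proves (i).

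For (ii), take $f=u$ and consider $g=u-\Pp u$ on $I=[(k-2)T,kT]$. By Rolle's theorem, each $g^{(\nu)}$ with $1\leq\nu\leq m$ has a zero in $I$. Indeed, for $\nu<\mu$ we use the $\mu$ zeros of $g$. For $\nu\geq\mu$ we use $g^{(\nu)}=(u-Q)^{(\nu)}$ and the $n$ zeros of $u-Q$. Since $|g^{(n)}|\leq L$ almost everywhere, $m$ integrations starting from these zeros give $|\dot g|\leq L(2T)^m$. On the slot, $\frac{d}{dt}\Ss u=\dot g$.

Finally, $\Ss f-f$ is a linear combination of at most $2n$ samples of $f$. Its coefficients are polynomials in $\theta\in[-1,m]$ that depend only on $m$ and $\mu$. This gives (iii).
\end{proof}

The differences of the error will obey a triangular recursion. We solve it from the highest order downward, as in the analysis of nested saturations \cite{teel1992}. For $R\geq0$ define
\[
R_m=R,\qquad R_{\mu-1}=R+2^nR_\mu(1+R_\mu),\qquad\Pi(R)=R_0.
\]
Then $R_m\leq\dots\leq R_0$, and $\Pi$ is an increasing polynomial on $[0,\infty)$ that depends only on $m$, with $\Pi(0)=0$.

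\begin{lemma}\label{le:rec}
Let nonnegative numbers $d^k_\mu$, $0\leq\mu\leq m$, satisfy $d^0_\mu\leq R$ and
\begin{equation}\label{eq:rec}
d^k_\mu\leq\Big(\sum_{\nu=\mu}^m\binom{n}{\nu-\mu}d^{k-1}_\nu-1\Big)^+,\qquad k\geq1.
\end{equation}
Then $d^k_\mu\leq\Pi(R)$ for all $k$ and $\mu$. Moreover, there is $k^*\leq1+n\Pi(R)$ such that $d^k_\mu=0$ for all $k\geq k^*$ and all $\mu$.
\end{lemma}
\begin{proof}
We show by downward induction on $\mu$ that $d^k_\mu\leq R_\mu$ for all $k$, and that $d^k_\mu>0$ for at most $R_\mu$ indices $k\geq1$. These two facts imply $\sum_{k\geq0}d^k_\mu\leq R_\mu(1+R_\mu)$.

Put $f_k=\sum_{\nu>\mu}\binom{n}{\nu-\mu}d^{k-1}_\nu$. Then $R+\sum_{k\geq1}f_k\leq R_\mu$. This is trivial for $\mu=m$, and follows from the induction hypothesis otherwise. Let $\chi_k=1$ if $d^k_\mu>0$, and $\chi_k=0$ if not. By \eqref{eq:rec}, $d^k_\mu+\chi_k\leq d^{k-1}_\mu+f_k$. Summation gives $d^k_\mu+\sum_{l=1}^k\chi_l\leq R_\mu$, which completes the induction.

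Consequently, $(d^k_0,\dots,d^k_m)$ is nonzero for at most $n\Pi(R)$ indices $k\geq1$. It therefore vanishes at some $k^*\leq1+n\Pi(R)$, and it stays zero by \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{le:B}
Consider \eqref{eq:B} with \eqref{eq:noise} on a fixed network that satisfies Assumption~\ref{as:graph}. Suppose that
\begin{equation}\label{eq:K}
\delta:=h\big(K-L(2T)^m\big)-2^n\Lambda\eb>0,
\end{equation}
and put $R=2^mE_0/\delta$. There is $\Gamma$, depending only on $m$, such that
\[
\|\mf e(t)\|\leq\Gamma\big(\eb+\delta\,\Pi(R)\big)\quad\text{for }t\geq0,\qquad
\|\mf e(t)\|\leq\Gamma\eb\quad\text{for }t\geq\big(1+n\Pi(R)\big)T.
\]
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:B} is bounded on each slot, so solutions extend to $[0,\infty)$. Fix a slot $(k,\mu)$ with $k\geq1$. Put $\bm\sigma=\Ss\mf e$ and $\gamma=K-L(2T)^m>0$. All followers apply the same linear operator $\Ss$, and $\mf H$ is constant, so $\Ss y_i=[\mf H\bm\sigma]_i-b_i\Ss\varepsilon_i$. Equation \eqref{eq:B} says that $\frac{d}{dt}\Ss w_i=-K\sign(\Ss y_i)$. Hence
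\[
\dot\sigma_i\in-K\sign\big([\mf H\bm\sigma]_i-b_i\Ss\varepsilon_i\big)-\frac{d}{dt}\Ss u.
\]
If $\max_j\sigma_j>\Lambda\eb$, then by Lemmas~\ref{le:graph} and~\ref{le:S} some maximizer has $\Ss y_i>0$, and so $\dot\sigma_i\leq-\gamma$. Apply Lemma~\ref{le:max} to $\pm\bm\sigma-\Lambda\eb\mathds{1}$ and use Lemma~\ref{le:S}(i). On the slot,
\begin{equation}\label{eq:slot}
\|\bm\sigma(t)\|\leq\max\big\{\Lambda\eb,\ \|\bar D^k_\mu\mf e\|-\gamma(t-t_{k,\mu}+h)\big\}.
\end{equation}
In particular, $\|D^k_\mu\mf e\|\leq\max\{\Lambda\eb,\|\bar D^k_\mu\mf e\|-\gamma h\}$.

Set $d^k_\mu=(\|D^k_\mu\mf e\|-\Lambda\eb)^+/\delta$. By \eqref{eq:D}, we have $d^0_\mu\leq R$ and
\[
\|\bar D^k_\mu\mf e\|\leq\delta\sum_{\nu=\mu}^m\binom{n}{\nu-\mu}d^{k-1}_\nu+2^n\Lambda\eb.
\]
Since $\gamma h=\delta+2^n\Lambda\eb$, the recursion \eqref{eq:rec} holds.

Finally, $\mf e=\bm\sigma+\Pp\mf e-\bar D^k_\mu\mf e$. By \eqref{eq:D}, \eqref{eq:PS} and \eqref{eq:slot}, throughout frame $k$ we have
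\[
\|\mf e(t)\|\leq\Gamma\Big(\eb+\delta\max_\nu\max\{d^{k-1}_\nu,d^k_\nu\}\Big),
\]
with $\Gamma$ depending only on $m$. Both claims now follow from Lemma~\ref{le:rec}, since the frames $k\geq k^*+1$ cover $[k^*T,\infty)$.
\end{proof}

For $\eb=0$, condition \eqref{eq:K} reads $K>L(2T)^m$, and Lemma~\ref{le:B} gives the two required bounds on $\|\mf e\|$. This proves part (b). \qed

\section{Performance Analysis}\label{sec:perf}

\subsection{Robustness analysis under bounded measurement noise}\label{sec:noise}

The model \eqref{eq:noise}, in which noise affects the measurements of the leader, is that of \cite[Proposition~2]{aldana2025}. We obtain the same powers of $\eb$, now with constants that hold for all networks.

\begin{proposition}\label{prop:noise}
Consider either observer of Theorem~\ref{th:main} on its class of networks, under Assumption~\ref{as:red} and the noise \eqref{eq:noise}. Let its relay gain satisfy \eqref{eq:kappa} or \eqref{eq:K}, respectively. Then, after a finite time,
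\[
|x_{i,\mu}(t)-u^{(\mu)}(t)|\leq c_\mu L^{\frac\mu n}\,\eb^{\frac{n-\mu}{n}}\qquad\text{for all }i,\mu,
\]
where $c_\mu$ depends only on $m$ and $k_0,\dots,k_m$.
\end{proposition}
\begin{proof}
By Lemma~\ref{le:A} or Lemma~\ref{le:B}, $\|\mf e\|\leq\Gamma\eb$ from some time $t_0$ on, where we take $\Gamma=1$ for the autonomous relay. Then \eqref{eq:iss} gives the claim with $c_\mu=(C\Gamma^{1/n})^{n-\mu}$.
\end{proof}

\begin{remark}
With the autonomous relay, $|w_i-u|\leq\eb$ for $t\geq T$. Every follower thus has the accuracy guarantee of a RED connected directly to the noisy leader, however far from the leader it is. For both relays, a gain chosen for one noise level is also valid for every smaller level.
\end{remark}

\subsection{Sampled data implementation}

Suppose that the agents exchange one scalar every $\Delta>0$ time units, synchronously. Take $h=\Delta$, so that the nodes are the sampling instants, and replace \eqref{eq:B} on slot $(k,\mu)$ by the single step
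\begin{equation}\label{eq:sampled}
w_i(t_{k,\mu})=\Pp w_i(t_{k,\mu})-\frac{\bar D^k_\mu y_i}{[\mf H]_{ii}}.
\end{equation}
The right-hand side uses only past samples and the follower's own weighted in-degree $[\mf H]_{ii}$. Writing $f[l]=f(l\Delta)$, replace \eqref{eq:red} by the discrete RED of Livne and Levant \cite{livne2014}:
\begin{equation}\label{eq:dred}
x_{i,\mu}[l+1]=\sum_{\nu=0}^{m-\mu}\frac{\Delta^\nu}{\nu!}x_{i,\mu+\nu}[l]-\Delta k_\mu L^{\frac{\mu+1}{n}}\sgn{x_{i,0}[l]-w_i[l]}{\frac{m-\mu}{n}}.
\end{equation}
We use their accuracy theorem in the following form. Under Assumption~\ref{as:red}, if $|w_i[l]-u[l]|\leq\eta$ for all large $l$, then eventually
$|x_{i,\mu}[l]-u^{(\mu)}[l]|\leq c'_\mu L\max\{\Delta,(\eta/L)^{1/n}\}^{n-\mu}$,
where $c'_\mu$ depends only on $m$ and $k_0,\dots,k_m$.

\begin{proposition}
Let the network be fixed, and let Assumptions~\ref{as:graph} and~\ref{as:red} and \eqref{eq:noise} hold. There are constants $c''_\mu$, depending only on $m$, $k_0,\dots,k_m$ and the network, such that for all $\Delta>0$ and $\eb\geq0$ every solution of \eqref{eq:sampled}, \eqref{eq:dred} eventually satisfies
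\[
|x_{i,\mu}[l]-u^{(\mu)}[l]|\leq c''_\mu L\max\{\Delta,(\eb/L)^{1/n}\}^{n-\mu}.
\]
\end{proposition}
\begin{proof}
The matrix $\mf W=\mf I-\operatorname{diag}([\mf H]_{ii})^{-1}\mf H$ is nonnegative. By the Perron--Frobenius theorem, its spectral radius is an eigenvalue with a nonnegative eigenvector $\mf v\neq\mf0$. If this radius were at least one, then $\mf H\mf v\leq\mf0$ componentwise, contrary to Lemma~\ref{le:graph}. So it is less than one.

By Lemma~\ref{le:S}(i), \eqref{eq:sampled} means $D^k_\mu w_i=\bar D^k_\mu w_i-\bar D^k_\mu y_i/[\mf H]_{ii}$. Therefore
\[
D^k_\mu\mf e=\mf W\sum_{\nu=\mu}^m\binom{n}{\nu-\mu}D^{k-1}_\nu\mf e+\bm\xi^k_\mu,\qquad
[\bm\xi^k_\mu]_i=\bar D^k_\mu u-D^k_\mu u+\frac{b_i}{[\mf H]_{ii}}\bar D^k_\mu\varepsilon_i.
\]
Lemma~\ref{le:S} and $b_i\leq[\mf H]_{ii}$ give $\|\bm\xi^k_\mu\|\leq(2n)^mL\Delta^n+\Lambda\eb$. The matrix of this recursion is independent of $\Delta$ and block triangular, with diagonal blocks $\mf W$. The recursion is thus exponentially stable. Hence all $D^k_\mu\mf e$, and with them all samples of $\mf e$, are eventually bounded by $c(L\Delta^n+\eb)$, where $c$ depends only on $m$ and the network. The accuracy theorem quoted above completes the proof.
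\end{proof}

\begin{remark}
Here the tuning is local, but the accuracy and the settling time depend on the network, since information travels one hop per sample. The uniform bounds of Theorem~\ref{th:main} rely on ideal continuous-time communication.
\end{remark}

\subsection{Limitation of direct injection}

With general weights, the protocol of \cite{aldana2025} is
\begin{equation}\label{eq:old}
w_i=x_{i,0},\qquad\dot x_{i,\mu}=x_{i,\mu+1}-k_\mu\tilde L^{\frac{\mu+1}{n}}\sgn{y_i}{\frac{m-\mu}{n}},\qquad x_{i,m+1}:=0.
\end{equation}
The next result shows that, for $m\geq2$, retuning it cannot give Theorem~\ref{th:main}. The mechanism is the classical instability of relay feedback of relative degree at least three \cite{anosov1959}. In the counterexample each agent averages its inputs. We make no such claim for unit weights.

\begin{proposition}
Let $m\geq2$ and $k_0,\dots,k_m>0$. For all sufficiently large $\N$ and every $\tilde L>0$, protocol \eqref{eq:old} has unbounded solutions with $u\equiv0$ on the complete network $a_{ij}=b_i=1/\N$, $j\neq i$.
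\end{proposition}
\begin{proof}
Consider solutions with $x_{i,\mu}=\tilde Lz_\mu$ for all $i$. They are described by
\begin{equation}\label{eq:sym}
\dot z_\mu=z_{\mu+1}-k_\mu\sgn{z_0/\N}{\frac{m-\mu}{n}}\quad(\mu<m),\qquad\dot z_m=-k_m\sign(z_0).
\end{equation}
This system is invariant under $\mf z\mapsto-\mf z$, and under the dilation $z_\mu\mapsto s^{n-\mu}z_\mu$, $t\mapsto st$, for $s>0$.

Put $A=k_m/n!$. For a state $\mf p$ with $p_0=0$ and $p_1,\dots,p_m>0$, let $\phi_{\mf p}(t)=\sum_{\mu=1}^mp_\mu t^\mu/\mu!-At^n$. Since $\phi_{\mf p}(t)/t^n$ has a negative derivative for $t>0$, $\phi_{\mf p}$ has exactly one positive root $\ell(\mf p)$, which is simple. This root is continuous in $\mf p$, and the dilation multiplies it by $s$. If $\ell(\mf p)=1$, then $\sum_\mu p_\mu/\mu!=A$, and for $1\leq\nu\leq m$,
\begin{equation}\label{eq:return}
-\frac{\phi_{\mf p}^{(\nu)}(1)}{\nu!}=A\binom n\nu-\sum_{\mu=1}^m\binom\mu\nu\frac{p_\mu}{\mu!}\in\Big[A\binom{m}{\nu-1},\ A\binom n\nu\Big].
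\end{equation}
Let $\mathcal B$ be the compact set of states with $p_0=0$ and $\frac A2\binom{m}{\nu-1}\leq p_\nu/\nu!\leq2A\binom n\nu$ for $1\leq\nu\leq m$. On $\mathcal B$ we have $\phi_{\mf p}(1)\geq A(2^m-3)/2>0$, so $\ell\geq\ell_0$ there for some $\ell_0>1$. Let $\mathcal K$ be the compact set obtained by dilating each point of $\mathcal B$ so that $\ell=1$.

Replace $\sign(z_0)$ by $1$ in \eqref{eq:sym}, and start at $\mf p\in\mathcal K$. The right-hand side grows at most linearly, so the solutions are bounded on $[0,2]$, uniformly in $\mf p$ and $\N$. Hence, as $\N\to\infty$, we have $z_\nu\to\phi_{\mf p}^{(\nu)}$ and $\dot z_0\to\dot\phi_{\mf p}$, uniformly in $t\in[0,2]$ and $\mf p\in\mathcal K$. Now $\phi_{\mf p}>0$ on $(0,1)$, and $\dot\phi_{\mf p}(0)>0>\dot\phi_{\mf p}(1)$. By compactness and \eqref{eq:return}, the following holds for all large $\N$ and all $\mf p\in\mathcal K$: $z_0$ stays positive up to a first zero $t'$ near $1$, and $-\mf z(t')\in\mathcal B$. This arc solves \eqref{eq:sym} itself.

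By the two symmetries, such arcs can be concatenated indefinitely. Each arc multiplies $\ell$ by at least $\ell_0$, so the resulting solution is unbounded.
\end{proof}

\section{Design example}\label{sec:example}

\subsection{Second order system}

Let $m=1$, so that each frame has two slots of length $h=T/2$. Let $v_i=D^{k-1}_1w_i/h$ and $s_i=D^{k-1}_1y_i/h$ be the slopes measured in the previous frame. The periodic relay becomes
\[
\dot w_i=\begin{cases}
v_i-K\sign\big(y_i(t)+(t_{k,0}-t)s_i\big)&\text{in slot }(k,0),\\[2pt]
v_i-K\sign\big(y_i(t)-y_i(t_{k,0})+(t_{k,1}-t)s_i\big)&\text{in slot }(k,1).
\end{cases}
\]
The first slot corrects the value of $w_i$, and the second corrects its increment. The gain condition is $K>2LT$. For the signal $u(t)=\sin(t/2)$ considered in \cite{aldana2025}, we have $L=1/4$. Thus $T=K=1$ is valid on the ten-agent cycle used there, and on every other fixed leader-rooted network. The autonomous relay with $T=1$ can use $\kappa=207$. We have not optimized its constant.

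\subsection{High order system}

For $m=3$ and the same signal, $L=1/16$ and the condition reads $K>T^3/2$. Again $T=K=1$ is valid on every fixed leader-rooted network, together with the gains of any convergent third-order RED. These values follow directly from Theorem~\ref{th:main} and require no simulation.

\section{Conclusions}\label{sec:concl}

With continuous-time communication, exact distributed differentiation of any order is possible with one transmitted scalar per agent and no knowledge of the leader-rooted network. The gains, the transient bound and the settling-time bound are the same for all such networks. So are the accuracy constants under noise of known bound in the leader's measurements. Compared with \cite{aldana2025}, the price is a few more local states, a first-order sliding mode in the transmitted signal, and either a state-dependent switching amplitude or a common clock on a fixed graph. Communication delays, clock mismatch and noise on the links between followers are not treated here.

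\appendix
\section{Auxiliary results}\label{sec:aux}

The first lemma is a standard robustness property of homogeneous systems \cite{levant2005,bernuau2014}. We prove it in the form needed above.

\begin{lemma}\label{le:red}
Under Assumption~\ref{as:red}, there is $C>0$, depending only on $m$ and $k_0,\dots,k_m$, such that every solution of \eqref{eq:red} with continuous input $w_i$ satisfies \eqref{eq:iss}.
\end{lemma}
\begin{proof}
The variables $z_\mu=(x_{i,\mu}-u^{(\mu)})/L$ satisfy \eqref{eq:rederror} with $\epsilon=e_i/L$. Write this as $\dot{\mf z}\in F(\mf z,\epsilon)$. The map $F$ is upper semicontinuous, with nonempty compact convex values. It is homogeneous of degree $-1$ when $z_\mu$ has weight $n-\mu$ and $\epsilon$ has weight $n$.

By the converse Lyapunov theorem for homogeneous inclusions \cite{bernuau2014}, global asymptotic stability of $\dot{\mf z}\in F(\mf z,0)$ yields a continuous, positive definite, homogeneous function $V$, of class $C^1$ away from the origin, with $\nabla V(\mf z)^\top\mf f<0$ for all $\mf z\neq\mf0$ and $\mf f\in F(\mf z,0)$. After taking a power, we may assume that $V$ has degree one.

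By upper semicontinuity and compactness of $\{V=1\}$, there are $c,\epsilon_0>0$ such that $\nabla V^\top\mf f\leq-c$ on this set for all $|\epsilon|\leq\epsilon_0$ and $\mf f\in F(\mf z,\epsilon)$. By homogeneity, the same holds whenever $\mf z\neq\mf0$ and $|\epsilon|\leq\epsilon_0V^n$. Hence
\[
V(t)\leq\max\Big\{V(t_0)-c(t-t_0),\ \Big(\sup_{[t_0,t]}|\epsilon|/\epsilon_0\Big)^{1/n}\Big\}.
\]
Both $V$ and $\rho_i$ are continuous, positive definite and homogeneous of degree one in $\mf z$. Their ratio is therefore bounded above and below by positive constants, and \eqref{eq:iss} follows.
\end{proof}

The second lemma is a local inequality of Landau--Kolmogorov type.

\begin{lemma}\label{le:landau}
If $u^{(m)}$ is Lipschitz with constant $L$ on $I=[t-\tau,t]$, then
\[
|\dot u(t)|\leq8m^4\Big(\frac1{\tau^2}\int_I|u|+L\tau^m\Big).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of order $m$ of $u$ at $t$, and let $A=\max_I|Q|$. Markov's polynomial inequality gives $|\dot Q|\leq2m^2A/\tau$ on $I$. On at least one side of a point where $|Q|=A$, the interval $I$ contains a segment of length $\tau/(2m^2)$. Integration over this segment gives $\int_I|Q|\geq A\tau/(4m^2)$. Thus $|\dot u(t)|=|\dot Q(t)|\leq8m^4\tau^{-2}\int_I|Q|$, and it remains to use $|Q|\leq|u|+L\tau^n$ on $I$.
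\end{proof}

\end{document}
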